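# CONVERGENCE RATES AND COMPUTABILITY FOR A CLASS OF FREE TERMINAL TIME OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems that stop when the state first reaches a given surface. Lin, Loxton, Teo and Wu proved that the optimal cost over controls with $p$ constant pieces converges to the true minimum, provided that the stopping times are bounded and every trajectory crosses the surface at first contact. Under these assumptions, we ask how large $p$ must be when the data are real analytic. If the velocity sets are convex and the crossing condition also holds from nearby initial states, then the stopping time is Hölder continuous and the error is $O(p^{-\gamma})$ for some $\gamma>0$. Neither extra hypothesis can be omitted. Without the second, the error for one fixed bilinear system tends to zero as slowly as we please, for a suitable initial state. Without the first, no algorithm can approximate the optimal cost of every polynomial problem with rational data, even if an optimal control exists and all trajectories are transversal. For convex velocity sets we give such an algorithm. We also give an explicit example whose error is asymptotic to $1/\log p$.

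**Key words:** *control parameterization, stopping criterion, convergence rate, Łojasiewicz inequality, computability*

**Mathematics Subject Classification:** *49M25, 49J15, 32B20, 03D78*

## 1 Introduction

This paper concerns control systems that run until their state reaches a prescribed surface. The cost is evaluated at the point of first contact, so the control determines the time horizon as well as the trajectory.

Such problems were introduced in [13] to maximize the range of a glider, and numerical methods for them were developed further in [7, 8]. In [7], Lin, Loxton, Teo and Wu optimize the values and switching times of a control with $p$ constant pieces. They prove that the resulting costs converge to the minimum as $p\to\infty$. Their key hypothesis is that every trajectory passes to the other side of the surface immediately after reaching it.

This theorem leaves two questions open. First, how fast is the convergence? Second, can one tell when $p$ is large enough? For a fixed terminal time, Gronwall's inequality settles both, with an explicit error bound of order $1/p$. The crossing hypothesis, however, is purely qualitative. It is easy to slow the convergence with an infinitely flat stopping function, but models are usually analytic, and one would expect analyticity to exclude such behaviour.

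The related results that we know do not decide the matter. Hölder estimates for minimum time functions, such as those in [1], assume a Lie bracket condition of finite order. Polynomial differential equations can have solutions of arbitrarily fast growth [2, 14], and they can simulate Turing machines [6], but these phenomena need unbounded time. Event detection for differential equations can be undecidable [11], but that is a question of exact contact. Here the horizon is bounded, contact is guaranteed, and only an approximation is wanted.

In this paper, we answer both questions under the boundedness and crossing assumptions of [7]. For analytic data, an algebraic rate holds if the velocity sets are convex and the crossing hypothesis survives small changes of the initial state (Theorem 4.5). No order of contact is assumed. The proof rests on a Łojasiewicz inequality for control systems. If crossing is required only from the given initial state, then bilinear problems can converge arbitrarily slowly (Theorem 5.6). For polynomial problems with rational data and convex velocity sets, the optimal cost can still be computed to any tolerance (Theorem 6.2). This becomes impossible once a bilinear system is allowed to contain the square of one control (Theorem 6.3).

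## 2 Problem Statement

Consider the control system

$$\dot x(t)=f(x(t),u(t)),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\Upsilon, \tag{2.1}$$

where $\Upsilon\subset\mathbb R^r$ is a compact box. Let $\mathcal U$ be the set of measurable functions $u:[0,\infty)\to\Upsilon$. A *solution* of (2.1) may have any control in $\mathcal U$ and any initial state. The solutions $x(\cdot|u)$ that start from a given point $x^0$ are called *trajectories*.

Let $\Phi,\Psi:\mathbb R^n\to\mathbb R$, with $\Phi(x^0)>0$. The *stopping time* of a solution starting in $\{\Phi>0\}$ is the first time $T\in(0,\infty]$ at which $\Phi(x(T))=0$. When $T<\infty$, the solution *crosses* if $\Phi(x(t))<0$ on some interval $(T,T+\omega)$ with $\omega>0$. It is *transversal* if

$$\nabla\Phi(x(T))\cdot f(x(T),u)<0,\qquad u\in\Upsilon .$$

We write $T(u)$ for the stopping time of $x(\cdot|u)$. The following are the assumptions of [7], with analyticity in place of continuous differentiability. They are in force throughout.

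**Assumption 2.1.** The functions $f,\Phi,\Psi$ are real analytic, and $|f(x,u)|\le K(1+|x|)$ on $\mathbb R^n\times\Upsilon$.

**Assumption 2.2.** There is a real number $H>\sup_{u\in\mathcal U}T(u)$.

**Assumption 2.3.** Every trajectory crosses.

**Problem P.** Minimize $J(u):=\Psi(x(T(u)|u))$ over $\mathcal U$.

Let $J^*$ denote the infimum. We call Problem P *polynomial* if $f,\Phi,\Psi$ are polynomials. It has *rational data* if, in addition, their coefficients, the control bounds and $x^0$ are rational. It is *bilinear with one squared control* if $\Phi$ and $\Psi$ are linear and

$$f(x,u)=\big(A_0+u_1A_1+\dots+u_rA_r+u_r^2B\big)x .$$

If $B=0$, it is *bilinear*.

**Remark 2.4.** Suppose that a solution starts in $\{\Phi>0\}$ and either crosses or never stops. Then the stopping time is continuous at this solution under locally uniform convergence (compare Lemma 5.3 of [7]). Indeed, $\Phi(x(\cdot))$ has a positive minimum on each compact subinterval of $[0,T)$, and is negative just after $T$ if $T<\infty$.

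## 3 Control Parameterization

Let $\mathcal U_p\subset\mathcal U$ consist of the controls with at most $p$ constant pieces. Their switching times are free.

**Problem P($p$).** Minimize $J$ over $\mathcal U_p$.

Let $\mathcal X$ and $\mathcal X_p$ be the sets of trajectories on $[0,H]$ generated by $\mathcal U$ and $\mathcal U_p$, with the supremum norm $\|\cdot\|_\infty$. The set $\mathcal X_p$ is compact, so Problem P($p$) has a minimum $J_p^*$ by Remark 2.4. The error that we study is

$$e_p:=J_p^*-J^*\ge0 .$$

We need the following standard estimate.

**Lemma 3.1.** *There is a constant $C$ such that, for all $p$, every element of $\mathcal X$ lies within $C/p$ of $\mathcal X_p$.*

*Proof.* Let $M$ and $L$ be a bound and a Lipschitz constant for $f$ on a ball containing all trajectories on $[0,H]$. We may assume that $p>n$. Divide $[0,H]$ into $\lfloor p/(n+1)\rfloor$ intervals $[t_i,t_{i+1}]$ of equal length $\theta$, and let $x=x(\cdot|u)$. By Carathéodory's theorem, there is a control $v$ with at most $n+1$ pieces on each interval such that

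$$\int_{t_i}^{t_{i+1}}f(x(t_i),v(t))\,dt=\int_{t_i}^{t_{i+1}}f(x(t_i),u(t))\,dt .$$

Hence $|\int_0^t (f(x,v)-f(x,u))|\le(LH+2)M\theta$ for $t\le H$. Gronwall's inequality gives $\|x(\cdot|v)-x\|_\infty\le(LH+2)Me^{LH}\theta$. □

Lemma 3.1 and Remark 2.4 imply that $e_p\to0$. This is Theorem 5.4 of [7], and it holds whether or not $J^*$ is attained.

## 4 An Algebraic Convergence Rate

In this section, we impose two further conditions.

**Assumption 4.1.** The set $f(x,\Upsilon)$ is convex for every $x$.

**Assumption 4.2.** There is a neighbourhood $V\subset\{\Phi>0\}$ of $x^0$ such that every solution starting in $V$ either crosses or never stops.

We call globally subanalytic sets and maps *definable*, and use the following facts [4].

- Analytic functions restricted to compact boxes are definable. Definability is preserved by first-order formulas and by taking connected components.
- Taking the closure of a definable set does not change its dimension.
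- If $Z$ is definable of dimension $d$, then the points near which $Z$ is not a $d$-dimensional $C^2$ manifold form a definable subset of smaller dimension.
- A definable family of nonempty sets has a definable selection, which is $C^1$ outside a set of smaller dimension.
- A positive definable function of $\eta\in(0,1]$ exceeds some power of $\eta$ near zero.

The first lemma is a Łojasiewicz inequality for control systems. Stratifying a set according to the tangency of the dynamics is a familiar device in feedback synthesis [12]. We use it here quantitatively.

**Lemma 4.3.** *Let Assumption 4.1 hold. Let $Z\subset\mathbb R^n$ be compact and definable, and suppose that no solution remains in $Z$ during an interval of positive length. Then there are $c\in(0,1]$ and $N\ge1$ such that every solution on $[0,\tau]$, $0<\tau\le1$, satisfies*

$$\max_{0\le t\le\tau}\operatorname{dist}(x(t),Z)\ge c\tau^N .$$

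*Proof.* We use induction on $d=\dim Z$, starting from the trivial case $Z=\emptyset$. Let $S$ be the relatively open set of points near which $Z$ is a $d$-dimensional $C^2$ manifold, and define

$$E:=\{y\in S:\ f(y,\Upsilon)\cap T_yS\ne\emptyset\}.$$

Suppose that $\dim E=d$. Then, on a nonempty open subset of $S$, there is a $C^1$ selection $u(y)\in\Upsilon$ with $f(y,u(y))\in T_yS$. An integral curve of this vector field is a solution remaining in $Z$, which is excluded. Hence $Z':=(Z\setminus S)\cup\overline E$ is compact, definable and of dimension less than $d$. The induction hypothesis gives constants $c',N'$ for $Z'$.

For $\beta\in(0,1]$, call $y\in Z$ *$\beta$-good* if there is a unit vector $\nu$ with

$$\nu\cdot f(y,u)\ge\beta\quad(u\in\Upsilon),\qquad \nu\cdot(z-y)\le|z-y|^2/\beta\quad(z\in Z). \tag{4.1}$$

Let $y_0\in Z\setminus Z'$. The compact convex set $f(y_0,\Upsilon)$ misses $T_{y_0}S$, so some unit normal to $S$ at $y_0$ has positive inner product with all its elements. Extend this vector to a continuous unit normal field near $y_0$. Since $S$ is $C^2$, all points of $Z$ near $y_0$ are $\beta$-good for one common $\beta$.

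For $\eta\in(0,1]$, take the supremum of those $\beta$ for which every $y\in Z$ with $\operatorname{dist}(y,Z')\ge\eta$ is $\beta$-good. This is a nondecreasing definable function of $\eta$, and it is positive by compactness. Thus, for suitable constants $c_1$ and $k$, all such $y$ are $c_1\eta^k$-good.

Now take a solution on $[0,\tau]$, and put

$$\delta:=\max_t\operatorname{dist}(x(t),Z),\qquad \eta:=\tfrac12c'(\tau/2)^{N'},\qquad\beta:=c_1\eta^k .$$

If $\delta\ge\eta$, we are done. Otherwise $\delta<1$, and the solution lies in a fixed ball containing $Z$, on which $f$ has a bound $M$ and a Lipschitz constant $L$. By induction, $\operatorname{dist}(x(t_0),Z')\ge2\eta$ for some $t_0\le\tau/2$. A point $y\in Z$ nearest to $x(t_0)$ is therefore $\beta$-good.

For $0<s\le\tau/2$, let $z\in Z$ be nearest to $x(t_0+s)$. By (4.1),

$$\beta s-Ls(Ms+\delta)-2\delta\le\nu\cdot(z-y)\le(Ms+2\delta)^2/\beta .$$

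Hence $\beta^2s\le C(s^2+\delta)$, where $C\ge1$ depends only on $L$ and $M$. Choosing $s=\beta^2\tau/(2C)$ gives $\delta\ge\beta^4\tau/(4C^2)$, which is a constant multiple of a power of $\tau$. □

Next we show that Assumption 4.2 prevents sliding along the part of the surface that trajectories approach.

**Lemma 4.4.** *Let Assumption 4.2 hold, and let $\bar x=x(\cdot|\bar u)$ have stopping time $\bar T$. There exist $\delta>0$, an open ball $D$ centred at $\bar x(\bar T)$, and a component $\Omega$ of $D\cap\{\Phi>0\}$ such that:*

1. *$\bar x(t)\in\Omega$ for $\bar T-\delta\le t<\bar T$;*
2. *a solution on $[0,\ell]$, $\ell\le\delta$, that ends in $\Omega$ has $\Phi>0$ throughout; and*
3. *no solution remains in $D\cap\partial\Omega$ during an interval of positive length.*

*Proof.* Put $t_0=\bar T-\delta$. Given $w\in\mathcal U$, use the control $\bar u$ before $t_0$ and $w(\cdot-t_0)$ afterwards. For $y\in D$ and $\ell\in[0,\delta]$, let $x_{y,\ell}$ be the solution with this control that passes through $y$ at time $t_0+\ell$.

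We have $|x_{y,\ell}(t_0)-\bar x(t_0)|\le\operatorname{radius}(D)+O(\delta)$, uniformly in $w$. By choosing first $D$ and then $\delta$ small, we can therefore ensure that $x_{y,\ell}(0)\in V$ in all cases, and that $\bar x([t_0,\bar T])\subset D$. Let $\Omega$ be the component containing $\bar x(t_0)$. Then part 1 holds.

Fix $w$, and let $T_{y,\ell}$ be the stopping time of $x_{y,\ell}$. By Remark 2.4, $T_{y,\ell}-t_0-\ell$ is a continuous function, with values in $(-\infty,\infty]$, on the connected set $\Omega\times[0,\delta]$. It never vanishes, because $\Phi(y)>0$, and it is positive at $(\bar x(t_0),0)$. Thus it is positive everywhere, which proves part 2.

Suppose that a solution with control $w$ remains in $D\cap\partial\Omega$ on $[0,\ell]$, $0<\ell\le\delta$, and ends at $y$. Approximating $y$ by points of $\Omega$ shows that $\Phi(x_{y,\ell})\ge0$ on $[0,t_0+\ell]$. But $\Phi$ vanishes on $D\cap\partial\Omega$, so $T_{y,\ell}\le t_0$. Hence $x_{y,\ell}$ stops without crossing, contrary to Assumption 4.2. □

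**Theorem 4.5.** *Let Assumptions 2.1–2.3, 4.1 and 4.2 hold. Then there are $C>0$ and $\gamma\in(0,1]$ such that*

$$|T(u)-T(v)|\le C\,\|x(\cdot|u)-x(\cdot|v)\|_\infty^{\gamma},\qquad u,v\in\mathcal U. \tag{4.2}$$

*Consequently, $e_p=O(p^{-\gamma})$.*

*Proof.* If (4.2) fails for all $C$ and $\gamma$, then there are controls $u_k,v_k$ with

$$\tau_k:=T(u_k)-T(v_k)>k\,d_k^{1/k},\qquad d_k:=\|x(\cdot|u_k)-x(\cdot|v_k)\|_\infty .$$

In particular, $d_k<(H/k)^k\to0$. The set $\mathcal X$ is compact by Assumption 4.1 and Filippov's theorem [5]. We may thus assume that both sequences of trajectories converge to some $\bar x\in\mathcal X$. Their stopping times converge to its stopping time $\bar T$.

Take $\delta,D,\Omega$ from Lemma 4.4. Let $D'$ be the closed ball concentric with $D$ and of half its radius, and put $Z=D'\cap\partial\Omega$. By part 3 of that lemma, Lemma 4.3 applies to $Z$.

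Let $k$ be large. On $[\bar T-\delta,T(u_k))$, the trajectory $x(\cdot|u_k)$ starts in $\Omega$ and lies in $D\cap\{\Phi>0\}$, so it remains in $\Omega$. For $T(v_k)\le t<T(u_k)$, part 2 gives $x(t|v_k)\notin\Omega$. Both trajectories lie in $D'$ at these times, so the segment joining them meets $Z$. Thus $\operatorname{dist}(x(t|u_k),Z)\le d_k$ on an interval of length $\tau_k\le1$, and Lemma 4.3 yields $d_k\ge c\tau_k^N$. For $k\ge N$, it follows that

$$\tau_k>kc^{1/k}\tau_k^{N/k}\ge kc\tau_k,$$

which is impossible for large $k$. This proves (4.2).

The trajectories are uniformly Lipschitz and $\Psi$ is locally Lipschitz. Hence (4.2) also holds with $J$ in place of $T$, and Lemma 3.1 completes the proof. □

## 5 Arbitrarily Slow Convergence

We now show that Assumption 4.2 cannot be replaced by Assumption 2.3. The idea is to compress an infinite orbit of a differential equation into one unit of time. The stopping criterion will terminate any trajectory that fails to follow this orbit closely.

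Call a polynomial system *triangular* if each $f_i$ depends only on $u$ and $x_1,\dots,x_{i-1}$. For such systems the classical Carleman linearization is finite (see, for example, [3]).

**Lemma 5.1.** *A triangular polynomial problem that is affine in $u$ (respectively, in $u$ and $u_r^2$) can be rewritten as a bilinear problem (respectively, with one squared control). The new problem satisfies Assumption 2.1. The values of $\Phi$, $\Psi$ and $\nabla\Phi\cdot f$ along trajectories are unchanged, and rational coefficients remain rational.*

*Proof.* Give $x_1,x_2,\dots$ positive integer weights, successively, so that the weight of $x_i$ exceeds that of every monomial in $x$ occurring in $f_i$. Differentiation along the system then lowers weights. Take as the new state the vector of all monomials, including 1, of weight at most $N$. For large $N$, these include all monomials in $\Phi$ and $\Psi$. □

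Let $g$ be a polynomial vector field on $\mathbb R^d$ with rational coefficients. Suppose that the solution of

$$y'(s)=g(y(s)),\qquad y(0)=y^0, \tag{5.1}$$

exists for all $s\ge0$. Fix an integer $k\ge\max\{1,\deg g\}$ and put $m=2k$. Let $h(y)=K_0(1+|y|^2)^k$, where the integer $K_0$ is so large that

$$h(y)\ge(k+1)|g(y)|+|y|+2,\qquad h(y)\ge\sup_{|\tilde y-y|\le1}\|Dg(\tilde y)\|. \tag{5.2}$$

Define

$$R^0:=(1+|y^0|^2)^{-k-1},\qquad \bar R(s):=R^0\exp\Big(-\int_0^sh(y(\sigma))\,d\sigma\Big).$$

By (5.2), the function $(1+s)^2(1+|y(s)|^2)^{k+1}\bar R(s)$ has nonpositive logarithmic derivative, so it is at most 1. Hence there is an integer $M$, depending only on $g$, such that

$$(1+s)^2\big(|\bar R'(s)|+|(\bar Ry)'(s)|\big)\le M,\qquad s\ge0. \tag{5.3}$$

Consider the following auxiliary system, with controls $u_a\in[0,1]$, $u_R\in[0,M]$ and $u_z\in[-M,M]^d$:

$$\begin{aligned}
&\dot a=-u_a,\qquad \dot R=-u_R,\qquad \dot z=u_z,\\
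&\dot\rho_1=R^m\big(a^2u_R/R-u_a\,h(z/R)\big),\\
&\dot\rho_2=R^m\big(a^2(u_z/R+u_Rz/R^2)-u_a\,g(z/R)\big).
\end{aligned} \tag{5.4}$$

The initial values are $a=1$, $R=R^0$, $z=R^0y^0$, $\rho_1=0$ and $\rho_2=0$. The factor $R^m$ clears all denominators, so (5.4) is polynomial, triangular and affine in the controls.

While $a,R>0$, put $s=1/a-1$ and $\hat y=z/R$. Then

$$\frac{\dot\rho_1}{a^2R^m}=\frac{d}{dt}\log\frac{R^0}{R}-h(\hat y)\dot s,\qquad
\frac{\dot\rho_2}{a^2R^m}=\dot{\hat y}-g(\hat y)\dot s . \tag{5.5}$$

Thus $\rho_1$ and $\rho_2$ vanish identically if and only if $R=\bar R(s)$ and $z=\bar R(s)y(s)$. We call this *exact tracking*. Since $\dot s=u_a(1+s)^2$, inequality (5.3) shows that exact tracking is possible within the control bounds for any $u_a$, as long as $a>0$.

**Lemma 5.2.** *Suppose that $a,R>0$ on $[0,t]$ and that, for some $\epsilon\in(0,1]$,*

$$\max_{[0,t]}|\rho_j|\le\tfrac18\,\epsilon\,a(t)^2R(t)^{m+1},\qquad j=1,2 .$$

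*Then*

$$|\hat y(t)-y(s(t))|\le\epsilon,\qquad R(t)\le2\exp\Big(-\int_0^{s(t)}|y(\sigma)|\,d\sigma\Big).$$

*Proof.* The function $\phi=a^{-2}R^{-m}$ is positive and nondecreasing. Integration by parts therefore gives

$$\Big|\int_0^{t'}\phi\dot\rho_j\Big|\le2\phi(t)\max_{[0,t]}|\rho_j|\le\tfrac14\epsilon R(t),\qquad t'\le t. \tag{5.6}$$

Let $I=\int_0^th(\hat y)\dot s$. The first equation in (5.5) yields $R(t)e^I\le e^{1/4}<2$.

As long as $|\hat y-y(s)|\le1$, we have $|g(\hat y)-g(y(s))|\le h(\hat y)|\hat y-y(s)|$ by (5.2). The second equation in (5.5), together with (5.6) and Gronwall's inequality, then gives

$$|\hat y-y(s)|\le\tfrac14\epsilon R(t)e^I\le\epsilon/2 .$$

By continuity, this bound holds on all of $[0,t]$. Finally, $h(\hat y)\ge|\hat y|+2\ge|y(s)|$, so $I\ge\int_0^{s(t)}|y|$. □

**Proposition 5.3.** *To (5.1) there corresponds a bilinear problem satisfying Assumptions 2.1–2.3, with the following properties.*

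1. *Its coefficients and control bounds are rational and depend only on $g$. Its initial state is rational if $y^0$ is.*
2. *It has an optimal control, which is unique almost everywhere up to its stopping time. The trajectories of all non-optimal controls are transversal.*
3. *If $s\ge1$ and $\int_0^s|y|\ge\log(25p)$, then $e_p\ge1/(1+s)$.*

*Proof.* Set $u_a\equiv1$ in (5.4), so that $a=1-t$. Add a control $u_\rho\in[0,1]$ and the equations

$$\dot\rho_3=u_\rho-a,\qquad\dot W=|\rho|^2,\qquad\rho_3(0)=W(0)=0,$$

where $\rho=(\rho_1,\rho_2,\rho_3)$. Since $R^0\le1$ and $|z(0)|\le1$, the function $\rho$ has a Lipschitz constant $L\ge1$ on $[0,1]$ that depends only on $g$. From $\frac d{dt}|\rho|^3\le3L|\rho|^2$ we obtain

$$\max_{[0,t]}|\rho|^3\le3LW(t). \tag{5.7}$$

Choose a rational $\kappa>0$ with $3L\kappa\le8^{-3}$, and define

$$\Phi:=\kappa a^7R^{3m+4}-W,\qquad\Psi:=a .$$

Lemma 5.1 gives Assumption 2.1 and part 1.

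Let $T=T(u)$. Since $\Phi\le0$ at $t=1$, we have $T\le1$, and $a,R>0$ on $[0,T)$. We distinguish two cases.

If $W(T)>0$, then $a(T),R(T)>0$. For every control value, $\dot\Phi\le-7\kappa a^6R^{3m+4}<0$ at the terminal point. The trajectory is therefore transversal, and $J(u)>0$.

If $W(T)=0$, then $\rho=0$ on $[0,T]$. This means exact tracking with $u_\rho=a$, which is admissible and determines the control. Since $\bar R>0$, we obtain $T=1$ and $J(u)=0$. For $t>1$ we have $\dot\rho_3\ge t-1$, so $W>0$. Also $a^7R^{3m+4}\le0$, because $m$ is even. Hence the trajectory crosses, however the control continues.

This proves Assumptions 2.2 and 2.3, part 2, and $J^*=0$.

Now let $u\in\mathcal U_p$. On a constant piece of length $\ell$, the function $\rho_3$ is a quadratic with leading coefficient $1/2$. Projection on the second Legendre polynomial gives $\int\rho_3^2\ge\ell^5/720$ on that piece. By convexity,

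$$W(t)\ge\frac{t^5}{720p^4}\ge\frac1{23040p^4},\qquad t\ge\tfrac12 . \tag{5.8}$$

Let $s\ge1$ and suppose that $T(u)>t:=s/(1+s)$. Then $W(t)\le\kappa a(t)^7R(t)^{3m+4}$, so (5.7) allows us to apply Lemma 5.2 with $\epsilon=1$. Thus

$$\frac1{23040p^4}\le W(t)\le R(t)^4\le16\exp\Big(-4\int_0^s|y|\Big),$$

and so $\int_0^s|y|<\log(25p)$. Under the hypothesis of part 3, therefore, $T(u)\le t$ and $J(u)\ge1/(1+s)$. □

To use Proposition 5.3, we need rapidly growing solutions of (5.1). The constructions in [2, 14] encode the growth in irrational parameters. The next two lemmas provide a substitute with rational data. The first adapts Richardson's passage from Diophantine equations to real functions [10], including the standard dense curve and elimination of $\pi$ (see Chapter 9 of [9]).

**Lemma 5.4.** *Let $\mathcal E$ be a computably enumerable set of integer pairs $(i,j)$ with $i\ge0$ and $j\ge1$. From a program enumerating $\mathcal E$, one can compute a polynomial initial value problem with rational data whose solution exists on $\mathbb R$ and whose first component $G$ satisfies:*

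1. *$G(0)\le0$, and $\sup_{\xi\ge0}G(\xi)\ge i/j$ for each $(i,j)\in\mathcal E$;*
2. *if $\xi\ge0$ and $G(\xi)>0$, then $G(\xi)\le(i+1)/j$ for some $(i,j)\in\mathcal E$ with $j\le\xi+1$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [9], we can compute an integer polynomial $Q(n_1,\dots,n_e)$ whose integer zeros project onto $\mathcal E$ under $n\mapsto(n_1,n_2)$. For $(\beta,\varpi,\eta,q)\in\mathbb R^{3+e}$, define

$$\Delta:=\sin^2\varpi+\big((\varpi-3)^2+\eta^2-1\big)^2+\sum_{l=1}^e\sin^2(\varpi q_l)+Q(q)^2+(\beta q_2-q_1)^2$$

and

$$\Theta:=1+\beta^2+|q|^2,\qquad F:=\beta-K_1^2\,\Theta^{2N+1}\Delta .$$

Here $N=\max\{2,\deg Q\}$, and the integer $K_1\ge4$ is chosen below. For each $(i,j)\in\mathcal E$, there is a point with $\varpi=\pi$, $\Delta=0$ and $F=i/j$.

Conversely, suppose that $F>0$. Then $\delta:=\sqrt\Delta<\Theta^{-N}/K_1$. The second term of $\Delta$ gives $|\varpi-\pi|<\pi/2$, and the first then gives $|\varpi-\pi|\le\pi\delta/2$. There are also integers $n_l$ with $|\varpi q_l-\pi n_l|\le\pi\delta/2$. Hence $|q_l-n_l|\le\Theta\delta\le1$.

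It follows that $|Q(n)|$ and $|\beta n_2-n_1|$ are at most $C\Theta^N\delta$, where $C$ is computable from $Q$. Taking $K_1>C$ makes both less than 1. Therefore

$$(n_1,n_2)\in\mathcal E,\qquad F\le\beta\le(n_1+1)/n_2,\qquad n_2\le|q_2|+1 .$$

Define $\Lambda_l(\xi)=\xi\sin(\xi^{3l})$ for $l=1,\dots,e+3$. The curve $\Lambda([0,\infty))$ is dense. To see this, take a target $b$ and a large number $X=\xi_0$. Choose successively $\xi_l\in[\xi_{l-1},\xi_{l-1}+2\pi X^{1-3l}]$ with $\Lambda_l(\xi_l)=b_l$. Since $\Lambda_l'=O(X^{3l})$ and $\xi_{e+3}-\xi_l=O(X^{-3l-2})$, we get $\Lambda(\xi_{e+3})=b+O(X^{-2})$.

Thus $G=F\circ\Lambda$ has both properties. The functions $G$ and $\xi$, together with the sines and cosines of all trigonometric arguments in $G$, satisfy a polynomial system with rational coefficients. All these arguments vanish at $\xi=0$, so the initial values are rational. □

**Lemma 5.5.** *For every computable increasing function $\varphi:\mathbb N\to\mathbb N$, there is a problem (5.1) with rational data whose solution exists on $[0,\infty)$ and satisfies $\int_0^N|y|\ge\varphi(N)$ for all integers $N\ge3$.*

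*Proof.* Apply Lemma 5.4 to the pairs $(lj,j)$ with $l\ge1$ and $j=\varphi(l+4)+1$. Then $G$ is unbounded above on $[0,\infty)$. Moreover, if $\xi\ge0$ and $G(\xi)>N-3$, then part 2 of that lemma gives $\xi\ge\varphi(N)$. Consider

$$\xi'(s)=(1+\xi^2)\big(s-G(\xi)\big),\qquad\xi(0)=0 .$$

On any interval $[0,s_1]$, the constant 0 is a subsolution, and any constant $\bar\xi>0$ with $G(\bar\xi)\ge s_1$ is a supersolution. Hence $\xi$ is nonnegative and exists for all $s\ge0$.

If $G(\xi(s))\le N-3$ throughout $[N-2,N]$, then $\arctan\xi$ would increase by at least $2>\pi/2$, which is impossible. Thus $\xi(s)\ge\varphi(N)$ for some $s\le N$, and so $\int_0^N|\xi'|\ge\varphi(N)$. Let $y$ consist of $s$, $\xi$, $\xi'$ and the solution from Lemma 5.4 evaluated at $\xi(s)$. By the chain rule, $y$ solves a polynomial problem with rational data. □

**Theorem 5.6.**

1. *There is a bilinear problem with rational coefficients and control bounds, in which only the initial state is left unspecified, with the following property. For every sequence $\epsilon_p\to0$, there is a real initial state for which Assumptions 2.1–2.3 hold and $e_p\ge\epsilon_p$ for all large $p$.*
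2. *For every computable nonincreasing sequence of rationals $\epsilon_p\to0$, there is a bilinear problem with rational data for which Assumptions 2.1–2.3 hold and $e_p\ge\epsilon_p$ for all large $p$.*

*In both cases, part 2 of Proposition 5.3 also holds.*

*Proof.* Choose increasing integers $p_N$ such that $\epsilon_p\le1/(N+1)$ for $p\ge p_N$. Suppose that

$$\int_0^N|y|\ge\log(25p_{N+1}),\qquad N\ge3. \tag{5.9}$$

Then Proposition 5.3 gives $e_p\ge1/(N+1)\ge\epsilon_p$ whenever $N\ge3$ and $p_N\le p\le p_{N+1}$.

Theorem 1.3 of [2] provides one polynomial $g$ with rational coefficients such that, for every continuous $\psi:\mathbb R\to\mathbb R$, some global solution of $y'=g(y)$ satisfies $|y_1-\psi|\le1$. A sufficiently large $\psi$ gives (5.9), which proves part 1. In part 2, the sequence $p_N$ can be chosen computable, and Lemma 5.5 gives (5.9). □

**Remark 5.7.** By (5.8), every piecewise constant control in these problems has a transversal trajectory. The denominators in the gradient formulae of [7] therefore never vanish.

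## 6 Computing the Optimal Cost

Even without a rate, one might be able to certify that a given accuracy has been reached. In this section, Problem P is polynomial with rational data, and rational values of $K$ and $H$ are supplied with it.

Let $\mathcal Y$ be $\mathcal X_p$ or $\mathcal X$. Let $\ell$ be a rational Lipschitz constant for $\Phi$ and $\Psi$ on a ball containing all points within distance 1 of the trajectories.

**Algorithm 6.1.** Input a rational tolerance $\epsilon>0$, and set $\delta=1$.

(i) Compute a finite set of polygonal paths with rational vertices whose Hausdorff distance from $\mathcal Y$ is at most $\delta$.

(ii) For each path $\xi$, let $t^-$ and $t^+$ be the first times at which $\Phi(\xi)\le\ell\delta$ and $\Phi(\xi)\le-\ell\delta$, respectively. Use $H$ if there is no such time. Form the interval

$$I(\xi):=\Psi\big(\xi([t^-,t^+])\big)+[-\ell\delta,\ell\delta].$$

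(iii) If all these intervals have length less than $\epsilon$, output the smallest left endpoint. Otherwise, halve $\delta$ and go to Step (i).

**Theorem 6.2.** *Under Assumptions 2.1–2.3, Algorithm 6.1 with $\mathcal Y=\mathcal X_p$ returns $J_p^*$ to within $\epsilon$. If Assumption 4.1 also holds, then with $\mathcal Y=\mathcal X$ it returns $J^*$ to within $\epsilon$.*

*Proof.* For $\mathcal X_p$, Step (i) is performed by placing the control values and switching times on a fine rational grid and using Euler's method with its usual error bound. For $\mathcal X$, we first use Lemma 3.1, whose constant is explicit. Steps (ii) and (iii) involve only real algebraic numbers.

If a trajectory lies within $\delta$ of $\xi$, then its stopping time lies in $[t^-,t^+]$ and its cost lies in $I(\xi)$. Hence any output is correct.

Suppose that the algorithm never stops. Then there are paths $\xi_k$, with $\delta_k\to0$, whose intervals have length at least $\epsilon$. Since $\mathcal Y$ is compact in both cases, a subsequence converges to a trajectory. This trajectory crosses before time $H$, so $t_k^-$ and $t_k^+$ both converge to its stopping time. The lengths therefore tend to zero, a contradiction. □

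Recall that a real number is *upper semicomputable* if the set of larger rationals is computably enumerable. Such a number need not be computable. An example is $1-\sum 2^{-j}$, summed over the indices $j\ge1$ of the halting Turing machines. Since $J^*=\inf_pJ_p^*$, Theorem 6.2 shows that $J^*$ is always upper semicomputable. Without convexity, this is best possible.

**Theorem 6.3.** *Consider the problems with rational data that are bilinear with one squared control, satisfy Assumptions 2.1–2.3 with $H=4$, and have only transversal trajectories.*

1. *No algorithm distinguishes those with $J^*=0$ from those with $J^*=1$, even when an optimal control is known to exist.*
2. *A number in $[0,1]$ is the infimum $J^*$ of such a problem if and only if it is upper semicomputable.*

*Proof.* Let $\alpha\in[0,1]$ be such that

$$\mathcal E=\{(i,j):\ i\ge0,\ j\ge1,\ (i+1)/j<\alpha\}$$

is computably enumerable. Lemma 5.4 gives a problem (5.1) with rational data for which $\max\{0,\sup_{s\ge0}y_1(s)\}=\alpha$.

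Form (5.4), keeping $u_a$ as a control. Add controls $u_b,u_\rho\in[0,1]$, $u_S\in[0,M+2]$ and $u_\chi\in[-1,1]$, and the equations

$$\begin{aligned}
&\dot\tau=-\tfrac13,\qquad\dot b=u_b,\qquad\dot\chi=u_\chi,\qquad\dot S=-u_S-\tfrac13a^2R^2,\\
&\dot\rho_3=q+u_\rho,\qquad\dot W=|\rho|^2+\chi^2+1-u_\chi^2 .
\end{aligned}$$

Here $q:=b(bR-z_1)$ and $\rho:=(\rho_1,\rho_2,\rho_3,S-\tau aR)$. Initially $\tau=1$ and $S=R^0$, while the other new states are zero. Define

$$\Phi:=\kappa S^{3m+9}-W,$$

where the small rational number $\kappa>0$ is chosen below. Lemma 5.1 puts this system in the required form, for any polynomial cost.

The term $\chi^2+1-u_\chi^2$ comes from the classical Bolza–Young chattering example. It cannot vanish almost everywhere on an interval, since $\dot\chi=u_\chi$. Hence $W$ is strictly increasing. As $S$ is nonincreasing and $3m+9$ is odd, $\Phi$ is strictly decreasing along every solution.

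We first bound $b$. Let $L$ be a Lipschitz constant for $\rho$ and $q$ on $[0,3]$, valid for all controls. Let $t\le\min\{T,3\}$ and $\mu=\max_{[0,t]}|\rho|$. At time $t$ we have $0<S\le1$, and (5.7) gives

$$\mu\le\kappa_1(S/2)^{m+3},\qquad\kappa_1:=2^{m+3}(3L\kappa)^{1/3}.$$

Choose $\kappa$ so that $2\sqrt{L\kappa_1}+24\kappa_1\le1/16$. Then $|S-\tau aR|\le S/2$, so $\tau aR\ge S/2>0$. Consequently $T<3$, the states $\tau,a,R$ lie in $(0,1]$ on $[0,T]$, and

$$\mu\le\kappa_1(\tau aR)^{m+3}.$$

In particular, $S>0$ and $\dot S<0$ at the terminal point, so every trajectory is transversal.

Lemma 5.2 with $\epsilon=8\kappa_1\tau^2$ gives $z_1/R\le\alpha+8\kappa_1\tau^2$. Also, $q(0)=0$ and $\dot\rho_3\ge q$. If $q(t)>0$, integration over $[t-q(t)/L,t]\subset[0,t]$ gives $q(t)^2/(2L)\le2\mu$. Since $m\ge2$, we have $q\le2\sqrt{L\kappa_1}\,\tau^2R$ in all cases. Using $0\le b\le3$, we obtain

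$$b(b-\alpha)=q/R+b(z_1/R-\alpha)\le\tau^2/16 .$$

Hence

$$b(T)\le\alpha+\tau(T)/4 . \tag{6.1}$$

We next show that this bound is essentially achieved. Let either $b_0=s_0=0$, or $s_0\ge0$ and $0<b_0\le y_1(s_0)$. Take $u_a=s_0/(1+s_0)$ on $[0,1]$ and $u_b=b_0$ on $[1,2]$, with both zero at other times. On $[0,3]$, use exact tracking and

$$u_\rho=-q,\qquad u_S=\tfrac13(aR-a^2R^2)+\tau(u_aR+au_R).$$

These controls are admissible and keep $\rho=0$. Let $u_\chi$ alternate between $1$ and $-1$ on intervals of length $\theta$. Then $W\le3\theta^2$, while $S=\tau aR$ is positive on $[0,3)$ and independent of $\theta$. Thus $T\to3$ as $\theta\to0$. We can therefore achieve

$$b(T)=b_0\quad\text{with }\tau(T)\text{ arbitrarily small.} \tag{6.2}$$

For part 1, take a Turing machine, and let $\alpha=1$ if it halts and $\alpha=0$ otherwise. A program enumerating $\mathcal E$, and hence all the data above, can be computed from the machine. Let

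$$\Psi:=(1-2b)^2(1+12b)=1+4b(1-4b)(2-3b).$$

If $\alpha=0$, then $0\le b(T)\le1/4$ by (6.1), so $J^*=1$, attained with $b_0=0$. If $\alpha=1$, then $J^*=0$, attained with $b_0=1/2$. Distinguishing these cases would solve the halting problem.

For part 2, necessity was noted before the theorem. For sufficiency, write the given number as $1-\alpha$ and take $\Psi:=1-b+\tau$. By (6.1) and (6.2), $J^*=1-\alpha$. □

**Remark 6.4.** Take $J^*$ noncomputable in part 2. By Theorem 6.2, no computable sequence tending to zero bounds $e_p$. In particular, $e_p$ is not $O(p^{-\gamma})$ for any $\gamma>0$.

Now, instead of applying Lemma 5.1, divide the triangular vector field by a large power of $1+|x|^2$. This secures Assumption 2.1 and only reparameterizes time. The stopping times remain bounded, and $e_p$ is unchanged because the switching times are free. Since $\Phi$ strictly decreases along every solution, Assumption 4.2 holds. Thus Assumption 4.1 cannot be omitted from Theorem 4.5.

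## 7 An Explicit Example

The algebraic rate already fails for a small problem with integer data. Consider

$$\dot x_1=-1,\quad\dot x_2=-u_1,\quad\dot x_3=x_1^2u_1-x_2,\quad\dot x_4=u_2-x_1,\quad\dot x_5=x_3^2+x_4^2,$$

with $x^0=(1,1,0,0,0)$, $\Upsilon=[0,2]\times[0,1]$, and

$$\Phi=x_1^7x_2^4-48x_5,\qquad\Psi=x_1 .$$

The aim is to keep the system running for as long as possible. By Lemma 5.1, the problem has a bilinear form. The two cases in the proof of Proposition 5.3 show that Assumptions 2.2 and 2.3 hold and that $J^*=0$. Along the optimal trajectory,

$$x_2=e^{1-1/x_1},\qquad u_1=x_2/x_1^2\le4/e,\qquad u_2=x_1 .$$

The optimal control is therefore $C^\infty$ on $[0,1]$.

**Proposition 7.1.** *For this problem, $e_p\ge1/\log(35p)$ for every $p$, and $e_p\log p\to1$.*

*Proof.* Let $u\in\mathcal U_p$, and evaluate the states at $T=T(u)$. By (5.8), $x_5>0$, so $x_1,x_2\in(0,1]$. Since $|\dot x_3|\le2$ on $[0,T]$, the argument for (5.7) gives

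$$\max_{[0,T]}|x_3|\le(6x_5)^{1/3}\le\tfrac12x_1^2x_2 .$$

The derivative of $-\log x_2-1/x_1$ is $\dot x_3/(x_1^2x_2)$. Integrating by parts as in (5.6), we obtain $x_2\le e^{2-1/x_1}$.

If $T\ge1/2$, then (5.8) gives $x_2^4\ge48x_5\ge1/(480p^4)$. Hence

$$1/x_1\le2+\log(480^{1/4}p)\le\log(35p).$$

If $T<1/2$, then $1/x_1<2$, and the same bound holds.

For the upper estimate, average the optimal control over each of $p$ equal subintervals of $[0,1]$. Then $x_2$ and $x_4$ differ from their optimal values by $O(p^{-2})$, uniformly on $[0,1]$. Integration by parts gives $x_3=O(p^{-2})$, so $x_5=O(p^{-4})$. At the stopping time, therefore, $x_2=O(x_1^{-7/4}/p)$. Using the lower bound on $x_1$ just proved, we find

$$e^{1-1/x_1}=O\big(p^{-1}\log^{7/4}(35p)\big).$$

Thus $x_1\le(1+o(1))/\log p$. □

In this example, an error of $0.01$ requires more than $10^{41}$ pieces, however the switching times are placed.

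## 8 Conclusion

We have examined what the crossing condition of [7] implies quantitatively for analytic problems. When the velocity sets are convex and the condition holds from all nearby initial states, it forces an algebraic convergence rate. When it holds from one initial state only, no general rate exists, even for bilinear problems. For polynomial problems with rational data, convexity makes the optimal cost computable, whereas one squared control can make it noncomputable.

Two questions remain. Our proof gives no explicit exponent $\gamma$, and a bound in terms of dimension and degree would be useful. Also, the problems constructed for part 2 of Theorem 6.3 do not attain their infimum. We do not know whether an attained minimum can be noncomputable.
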